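# Learning Optimal Auctions with Correlated Valuations from Partly Leaked Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller who does not know the prior can approximate the Crémer-McLean auction from samples. Existing analyses treat these samples either as fully visible to the bidder or as fully hidden from her. We ask how many samples are needed when the bidder has seen at most $k$ of them and the seller does not know which. With no leak, the sample complexity of extracting a $(1-\epsilon)$ fraction of the surplus is at most logarithmic in $1/\epsilon$. A single leaked sample makes it linear in $1/\epsilon$. For larger $k$ it is the geometric mean of $k$ and the sample complexity under an unrestricted leak. We prove this law with upper and lower bounds that match in all parameters up to logarithmic factors.

## 1. Introduction

When a bidder's valuation is correlated with a signal that the seller observes, the seller can collect the entire social surplus by attaching a bet on the signal to the sale (Crémer & McLean, 1985; 1988). The bet must leave every type just willing to participate, so it depends delicately on the prior. A seller who has only samples from the prior must set the bet from data.

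Two models of this task have been studied. Yang & Bei (2021) require the *learned* auction to be individually rational, which amounts to letting the bidder see all the samples before she decides to participate. For $K$ types, smallest type probability $\eta$ and degree of correlation $\alpha$, they bound the sample complexity between $\Omega(K\eta^{-1}\alpha^{-2}\epsilon^{-2})$ and $\tilde O(K^2\eta^{-3}\alpha^{-2}\epsilon^{-2})$. Fu et al. (2014; 2021) let the bidder see none of the samples, and extract the surplus exactly on any finite family of priors satisfying the Crémer-McLean condition.

Samples, however, are records of earlier sales. A bidder may have attended some of those sales or obtained part of the records, and the seller can rarely tell which part. Each record she knows is inside information about the bet. This leads to our question:

*How many samples does the seller need if the bidder has seen an unknown subset of at most $k$ of them?*

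### 1.1. Our Results

Table 1 gives the answer for ex-post incentive compatible auctions, on a class of priors that contains the class of Yang & Bei. Write
$$M=K\eta^{-2}\alpha^{-2}\epsilon^{-2}.$$

*Table 1. Samples needed for expected revenue $(1-\epsilon)$ times the surplus. The lower bounds hold in the parameter range of Theorem 2. In the second row the lower bound also assumes $\epsilon\le c/K^2$ for a small constant $c$.*

| Leaked samples | Sample complexity |
|---|---|
| $k=0$ | $O\big(\eta^{-1}\alpha^{-1}\log\frac{1}{\eta\alpha\epsilon}\big)$ |
| $1\le k\le K$ | $\tilde\Theta(K\eta^{-1}\alpha^{-1}\epsilon^{-1})$ |
| $K\le k\le M$ | $\tilde\Theta(\sqrt{kK}\,\eta^{-1}\alpha^{-1}\epsilon^{-1})=\tilde\Theta(\sqrt{kM})$ |
| $k\ge M$ | $\tilde\Theta(M)$ |

The first leaked sample worsens the dependence on $\epsilon$ exponentially, and all later ones together only square it. A seller who knew which samples had leaked could discard them and use the first row. The cost therefore comes from not knowing.

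One auction, which does not depend on $k$, achieves all four upper bounds. It approximates the Crémer-McLean payment by a polynomial in the prior and charges the symmetric unbiased estimator of that polynomial. Each sample then has influence of order $1/m$, where $m$ is the number of samples. Seeing $k$ samples moves the bidder's forecast of her payment by order $\sqrt k/m$, and a small discount covers this. Even when every sample is public, the auction improves the upper bound of Yang & Bei by a factor of $K/\eta$, up to logarithms, under their own success criterion (Section 5).

The usual route to a lower bound, through distinguishing two priors, is unavailable, because hidden samples let the seller succeed without identifying the prior. We show instead that a near-optimal auction must make the bidder's utility sensitive to the samples she has not seen. We then reveal these samples one at a time and track the growing value of her option to walk away. Apart from the dependence on $K$, the bound holds for arbitrary finite mechanisms, including those that ask the bidder what she has seen or what she believes the prior to be.

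### 1.2. Related Work

The closest works are Yang & Bei (2021), whose setting and parameters we use, and Fu et al. (2014; 2021). From the latter we take the idea of using hidden samples in contingent payments, which makes expected payments polynomials in the prior. Albert et al. (2017; 2022) study learning Bayesian incentive compatible mechanisms for correlated priors. Feng et al. (2021) and Tang et al. (2026) study pricing from a hidden sample without a correlated signal. We know of no earlier work in which the bidder sees an unknown part of the seller's sample.

For a known prior, surplus extraction can fail when beliefs do not determine values (Heifetz & Neeman, 2006), or when bidders take hidden actions or acquire information (Obara, 2008; Bikhchandani, 2010). Fu et al. (2018) measure the value of concealing the signal itself. These works do not concern sample size.

Estimating a functional through an unbiased estimator of a polynomial approximation is a standard method in statistics (Jiao et al., 2015; Wu & Yang, 2016), as is the orthogonal expansion of a U-statistic (Hoeffding, 1948). Our Lemma 8 uses the differentiation argument behind the van Trees inequality (Gill & Levit, 1995) and the fingerprinting lemma (Dwork et al., 2015).

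## 2. Preliminaries

A single bidder has a type $\theta\in[K]$, with $K\ge2$ and known values $0\le v(1)<\dots<v(K)$. The seller observes a signal $\omega$ from a finite set $\Omega$. The pair $(\theta,\omega)$ has prior $\pi$. We write $\Pi$ for the $K\times|\Omega|$ matrix of joint probabilities and $\pi(\theta)$ for the marginals. The matrix $\Gamma$ has as its rows the conditional distributions $\gamma_\theta=\pi(\cdot\mid\theta)$. The surplus is $\mathrm{OPT}=\sum_\theta\pi(\theta)v(\theta)$.

**Priors.** Let $\mathcal P$ be the set of priors with $\pi(\theta)\ge\eta$ for all $\theta$ and $\sigma_K(\Gamma)\ge\alpha$, where $\sigma_K$ is the $K$-th singular value. Here $0<\eta\le1/K$ and $0<\alpha\le1$.

Yang & Bei call a full-rank prior $\alpha$-strongly correlated if every nonsingular $K\times K$ submatrix of $\Gamma$ has singular values at least $\alpha$. This implies $\sigma_K(\Gamma)\ge\alpha$, and the two conditions agree when $|\Omega|=K$, as in our hard instances. Our bounds therefore hold under either definition. Throughout, we put
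$$h=\eta\alpha .$$

**Mechanisms.** The seller has i.i.d. samples $S=(S_1,\dots,S_m)$ from $\pi$, independent of $(\theta,\omega)$. A *contract* $a$ specifies an allocation probability $x(\omega,S)\in[0,1]$ and a payment $p(\omega,S)\in\mathbb R$. A *mechanism* is a finite menu of contracts that includes the null contract $x=p=0$. The seller commits to the menu in advance, and any hidden coins are averaged into $x$ and $p$.

The mechanism is *ex-post incentive compatible (IC)* if, besides the null contract, it has one contract $a_\theta$ for each type, and type $\theta$ weakly prefers $a_\theta$ to every $a_{\theta'}$ at every $(\omega,S)$.

**Leaks.** The bidder knows $\pi$, her type, a set $J\subseteq[m]$, and the samples $S_J=(S_i)_{i\in J}$. Her utility from contract $a$ is
$$u^a_\theta(S_J)=\mathbb E[v(\theta)x-p\mid\theta,S_J],$$
and her allocation probability is $x^a_\theta(S_J)=\mathbb E[x\mid\theta,S_J]$. She chooses a contract of maximum utility, with ties broken in a fixed order. In an ex-post IC mechanism she takes $a_\theta$ if its utility is nonnegative and declines otherwise.

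Let $u_\theta\ge0$ and $x_\theta$ refer to the chosen contract. The expected revenue $\mathrm{Rev}_J$ satisfies
$$\mathrm{OPT}-\mathrm{Rev}_J=\sum_\theta\pi(\theta)\,\mathbb E\big[u_\theta+v(\theta)(1-x_\theta)\big].\tag{1}$$

**Definition 1.** *A mechanism is $(k,\epsilon)$-robust if $\mathrm{Rev}_J\ge(1-\epsilon)\mathrm{OPT}$ for every $\pi\in\mathcal P$ and every $J\subseteq[m]$ with $|J|\le k$.*

The sample complexity is the least $m$ for which such a mechanism exists, in the worst case over $v$ and $\Omega$.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $|X|_1$ for the sum of the absolute entries of a matrix, so that $\|X\|\le|X|_1$. For a random variable, $\|Y\|_s=(\mathbb E|Y|^s)^{1/s}$. The falling factorial satisfies $(m)_j=m(m-1)\cdots(m-j+1)\ge(m/e)^j$ for $j\le m$.

## 3. The Upper Bound

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Let $0<\epsilon\le1/2$ and $L=\ln\frac1{h\epsilon}$. Algorithm 1 is ex-post IC, and it is $(k,\epsilon)$-robust in each of these cases:*

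*(a) $k=0$ and $m\ge CL/h$;*

*(b) $m\ge CL\sqrt{K(k+K)}/(h\epsilon)$;*

*(c) $m\ge CL^2K/(h\epsilon)^2$, with $k$ arbitrary.*

In this section we scale the values so that $\sum_\theta v(\theta)=1$. Then $\mathrm{OPT}\ge\eta$. With Section 5 in mind, we allow the bidder's gain from participating to be any known function $g$ with $0\le g(\theta,\omega)\le v(\theta)$. For Theorem 1, $g(\theta,\omega)=v(\theta)$.

Let $d$ be the least even integer with $d\ge104L/h$, and let $T_{d/2}$ be the Chebyshev polynomial of degree $d/2$. Define
$$r(x)=T_{d/2}\Big(\frac{16+h^2-8x}{16-h^2}\Big)\Big/\,T_{d/2}\Big(\frac{16+h^2}{16-h^2}\Big),\qquad q(x)=\frac{1-r(x)}x .$$
Since $r(0)=1$, $q$ is a polynomial. The denominator of $r$ is at least $\frac12\big(\frac{4+h}{4-h}\big)^{d/2}\ge\frac12e^{dh/4}$. Hence
$$|r|\le1\text{ on }[0,4],\qquad |r|\le\xi:=2e^{-dh/4}\text{ on }[h^2/4,4].\tag{2}$$
Using $dh\le8e^{dh/8}$ and $h\epsilon\le1/4$, we also have
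$$d\xi\le\frac{16}h(h\epsilon)^{13}\le\frac{\epsilon h^3}{2^{14}}.\tag{3}$$

---

**Algorithm 1** Polynomial Crémer-McLean Auction

**Input:** samples $S_1,\dots,S_m$, with $m\ge d$.

**Step 1.** Put $\tau=\epsilon\eta/8$. For a $K\times|\Omega|$ matrix $Z$, define
$$b(Z)_\theta=\sum_\omega Z(\theta,\omega)\big(g(\theta,\omega)-\tau\big)-\frac\tau K,\qquad F(Z)=Z^\top q(ZZ^\top)\,b(Z).$$
The map $F$ is a polynomial of degree at most $d$ with values in $\mathbb R^\Omega$.

**Step 2.** Let $E_i$ be the matrix with a one in position $S_i$ and zeros elsewhere. Writing $D^jF$ for the $j$-th derivative, viewed as a symmetric multilinear map, put
$$\hat p=\sum_{I\subseteq[m]}\frac{D^{|I|}F(0)[E_i:i\in I]}{(m)_{|I|}}.$$

**Step 3.** If the bidder participates, allocate the item and charge $\hat p(\omega)$. The rule is announced in advance, but the vector $\hat p$ is not.

---

The proof has three steps. We expand the bidder's forecast of $\hat p$ in the samples she has seen, bound the terms of that expansion, and compare their sum with the discount built into $b$.

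### 3.1. Algorithm Analysis

We use the following standard facts.

**Lemma 1** (V. A. Markov; see Rivlin, 1990)**.** *If $f$ is a polynomial of degree at most $n$ with values in a Euclidean space and $\|f\|\le1$ on $[-1,1]$, then $\|f^{(j)}(0)\|\le n^j$ for all $j$.*

Markov's theorem bounds each coefficient of a scalar polynomial by the corresponding coefficient of $T_n$ or $T_{n-1}$, and $|T_n^{(j)}(0)|\le n^j$. The vector case follows by taking inner products.

**Lemma 2.** *Let $s\ge2$.*

*(i) If $Y_i$ are independent and centered, with $|Y_i|\le B$ and total variance at most $V$, then $\|\sum_iY_i\|_s=O(\sqrt{sV}+sB)$.*

*(ii) Let $S_1,\dots,S_k$ be independent. For each $I\subseteq[k]$, let $f_I$ be a bounded function of $(S_i)_{i\in I}$ that has mean zero in each of its variables when the others are fixed. Then*
$$\Big\|\sum_If_I\Big\|_s^2\le\sum_Is^{|I|}\sup|f_I|^2.$$

*Proof.* Part (i) is Bernstein's inequality in moment form (Boucheron et al., 2013). For (ii), Rio (2009) proves that $\|U+V\|_s^2\le\|U\|_s^2+(s-1)\|V\|_s^2$ whenever $\mathbb E[V\mid U]=0$. Let $V$ be the sum of the terms with $k\in I$ and $U$ the sum of the rest. Apply induction on $k$ to $U$ and, for each fixed value of $S_k$, to $V$. ∎

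**The bidder's forecast.** Fix $\pi\in\mathcal P$ and put $X_i=E_i-\Pi$. These matrices are independent and centered, and $|X_i|_1\le2$.

**Lemma 3.** *For every $J\subseteq[m]$,*
$$\mathbb E[\hat p\mid S_J]=\sum_{I\subseteq J}\frac{D^{|I|}F(\Pi)[X_i:i\in I]}{(m)_{|I|}}.$$

*Proof.* For a fixed matrix $A$, consider the map
$$(Z_1,\dots,Z_m)\mapsto\sum_{I\subseteq[m]}\frac{D^{|I|}F(A)[Z_i-A:i\in I]}{(m)_{|I|}}.$$
It is symmetric and affine in each argument. When all arguments equal $Z$, it equals $F(Z)$, by Taylor's formula and $m\ge d$. A symmetric multi-affine map is determined by its diagonal, so the map does not depend on $A$.

Comparing $A=0$ with $A=\Pi$ proves the claim for $J=[m]$. Conditioning on $S_J$ then removes every term with $I\not\subseteq J$. ∎

**Bounding the terms.** Let $p^*$ be the minimum-norm solution of $\Pi p^*=b(\Pi)$. It lies in the row space of $\Pi$. Dividing row $\theta$ of the system by $\pi(\theta)$ gives
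$$\|p^*\|\le\frac1\alpha\Big(1+\tau\sqrt K+\frac{\tau}{\eta\sqrt K}\Big)\le\frac2\alpha .$$
Define a linear map $\ell$ and a polynomial remainder $R$ by
$$\ell(\Delta)_\theta=\sum_\omega\Delta(\theta,\omega)\big(g(\theta,\omega)-\tau-p^*(\omega)\big),$$
$$\Pi F(\Pi+\Delta)=b(\Pi)+\ell(\Delta)+R(\Delta).\tag{4}$$
The coefficients of $\ell$ are at most $3/\alpha$ in absolute value, so $\|\ell(\Delta)\|\le3|\Delta|_1/\alpha$.

**Lemma 4.** *Let $X_1,\dots,X_j$ be any matrices with $|X_i|_1\le2$. Then*
$$\|D^jR(0)[X_1,\dots,X_j]\|\le\begin{cases}\tau/(40K)&j=0,1,\\ \eta(44d)^j&j\ge2.\end{cases}$$

*Proof.* Fix $X$ with $|X|_1\le1$ and put $Z=\Pi+tX$. Since $b(Z)=Zp^*+t\ell(X)$,
$$F(Z)=p^*-r(Z^\top Z)p^*+tZ^\top q(ZZ^\top)\ell(X).\tag{5}$$
Multiplying $F(Z)-p^*$ by $\Pi=Z-tX$ gives $R(tX)=A_0(t)+tA_1(t)+t^2A_2(t)$, where
$$\begin{aligned}
A_0&=-Zr(Z^\top Z)p^*,\\
A_1&=Xr(Z^\top Z)p^*-r(ZZ^\top)\ell(X),\\
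A_2&=-XZ^\top q(ZZ^\top)\ell(X).
\end{aligned}$$
Each $A_i$ has degree at most $2d$ in $t$.

For $|t|\le1$ we have $\|Z\|\le2$. By (2), the matrices $r(Z^\top Z)$ and $r(ZZ^\top)$ have norm at most $1$, and $\|Zr(Z^\top Z)\|\le\max\{h/2,2\xi\}\le h$.

We also have $\|Z^\top q(ZZ^\top)\|\le d$, because $|1-r(x^2)|\le dx$ on $[0,2]$. For $x\ge1$ this inequality is immediate. On $[0,1]$, Lemma 1 applied to $y\mapsto r((x+y)^2)$ shows that the derivative of $r(x^2)$ is at most $d$ in absolute value.

Since $1/\alpha\le\eta d$, it follows that on $[-1,1]$
$$\|A_0\|\le2\eta,\qquad\|A_1\|\le5\eta d,\qquad\|A_2\|\le3\eta d^2 .$$
For $j\ge2$, Lemma 1 now gives
$$\|D^jR(0)[X,\dots,X]\|\le\eta(2d)^j\Big(2+\tfrac52j+\tfrac34j(j-1)\Big)\le\eta(8d)^j.$$
By the polarization formula, passing to distinct arguments in the unit ball of $|\cdot|_1$ costs a factor of at most $j^j/j!\le e^j$. Passing to the ball of radius $2$ costs $2^j$. As $16e<44$, this proves the case $j\ge2$.

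For $j\le1$, note that $\sigma_K(\Pi)\ge h$. When $|t|\le h/2$, all $K$ singular values of $Z$ therefore lie in $[h/2,2]$, so $\|A_0(t)\|\le4\xi/\alpha$. Lemma 1, rescaled to this interval, gives $\|A_0'(0)\|\le16d\xi/(\alpha h)$. Because $p^*$ lies in the row space of $\Pi$, we also have $\|A_1(0)\|\le5\xi/\alpha$.

Now $R(0)=A_0(0)$ and $DR(0)[X]=A_0'(0)+A_1(0)$. Both quantities in the lemma are thus at most $42d\xi/(\alpha h)$. By (3) and $h\le1/K$, this is at most $\tau/(40K)$. ∎

**The discount covers the leak.** Put
$$w_\theta=\tau\big(\pi(\theta)+1/K\big),\qquad \mathrm{err}_\theta=\big(\Pi\,\mathbb E[\hat p\mid S_J]-b(\Pi)\big)_\theta .$$
Let $\tilde u_\theta$ be the utility that type $\theta$ expects from participating, given $S_J$. By the definition of $b$,
$$\pi(\theta)\tilde u_\theta=w_\theta-\mathrm{err}_\theta,\qquad\sum_\theta w_\theta=\epsilon\eta/4.\tag{6}$$

**Lemma 5.** *There is an absolute constant $C_1$ such that the following holds. Let $s\ge2$ and $|J|\le k$. Suppose that $k=0$ and $m\ge d$, or that $k\ge1$ and*
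$$m\ge\frac{C_1}h\left(\frac{\sqrt{skK}+sK}\epsilon+\frac{L\sqrt{skK}}{\sqrt\epsilon}\right).\tag{7}$$
*Then $\|\mathrm{err}_\theta\|_s\le w_\theta/4$ for every $\theta$.*

*Proof.* For large $C_1$, condition (7) implies $m\ge d$. By Lemma 3 and (4),
$$\mathrm{err}_\theta=\frac1m\sum_{i\in J}\ell(X_i)_\theta+\sum_{I\subseteq J}\frac{D^{|I|}R(0)[X_i:i\in I]_\theta}{(m)_{|I|}}.$$
If $k=0$, only $R(0)_\theta$ remains and Lemma 4 suffices. Assume $k\ge1$.

Each $\ell(X_i)_\theta$ is centered and bounded by $6/\alpha$. Its variance is at most $9\pi(\theta)/\alpha^2$, since $\ell(E_i)_\theta$ vanishes unless sample $i$ has type $\theta$. By Lemma 2(i), the $s$-norm of the first term is
$$O\Big(\frac{\sqrt{sk\pi(\theta)}+s}{\alpha m}\Big)\le O\Big(\frac{\sqrt{skK}+sK}{\alpha m}\Big)\Big(\pi(\theta)+\frac1K\Big).$$
For large $C_1$ this is at most $w_\theta/8$.

For the second term put $y=120d\sqrt{sk}/m$. For large $C_1$, (7) gives $y^2\le\epsilon/(128K)$. By Lemma 2(ii), Lemma 4 and $(m)_j\ge(m/e)^j$, the squared $s$-norm of this term is at most
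$$\Big(\frac\tau{40K}\Big)^2\Big(1+\frac{sk}{m^2}\Big)+\eta^2\sum_{j\ge2}\frac{y^{2j}}{j!}\le2\Big(\frac\tau{40K}\Big)^2+\eta^2y^4 .$$
Its $s$-norm is therefore at most $\frac\tau{20K}+\frac\tau{16K}\le w_\theta/8$. ∎

*Proof of Theorem 1.* Neither the allocation nor the payment depends on the reported type, so the auction is ex-post IC.

Take $s=\ln(4/\epsilon)$. Then $2\le s\le2L$ and $s\epsilon\le2$, so for large $C$ Lemma 5 applies in cases (a) and (b). By (6), type $\theta$ declines only if $\mathrm{err}_\theta>w_\theta$. By Markov's inequality this has probability at most $4^{-s}\le\epsilon/4$. Also $\pi(\theta)\,\mathbb Eu_\theta\le\frac54w_\theta$. So the loss (1) is at most
$$\tfrac5{16}\epsilon\eta+\tfrac14\epsilon\,\mathrm{OPT}\le\epsilon\,\mathrm{OPT}.$$
Case (c) follows from case (b) with $k=m$, after enlarging the constant. ∎

**Size of the payments.** Applying Lemma 1 and polarization to (5) as above gives $\|D^jF(\Pi)[X_1,\dots,X_j]\|\le\frac4\alpha(4ed)^j$. The terms in Lemma 3 are orthogonal, so
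$$\mathbb E\|\hat p\|^2\le16\alpha^{-2}\exp(16e^3d^2/m).$$
Once $m\ge d^2$, the payments have root mean square norm $O(1/\alpha)$, the same bound as for the Crémer-McLean payments under a known prior. This covers case (b) whenever $\epsilon$ is small enough in terms of $h$. For smaller $m$, the payments may be exponentially large.

**Computational complexity.** The sum in Step 2 need not be evaluated. The seller can secretly draw $d$ distinct indices at random and evaluate $F$ by Horner's rule, using one sample for $b(Z)$ and a separate sample for each other occurrence of $Z$. The result is multi-affine in the samples and has diagonal $F$. By the uniqueness used in Lemma 3, its average over the indices is $\hat p$. The bidder thus faces the same contract, with a larger payment variance, and the number of arithmetic operations is polynomial in $d$, $K$ and $|\Omega|$.

## 4. The Lower Bound

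**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds. Let $K=|\Omega|\ge3$, $\eta\le\frac1{4K}$, $\alpha\le\frac1{30\sqrt K}$, $\epsilon\le10^{-5}$ and $k\ge1$. There are values $v$ for which every $(k,\epsilon)$-robust mechanism satisfies:*

*(a)* $\displaystyle m\ge c\min\Big\{\frac{\sqrt k}{h\epsilon},\frac1{(h\epsilon)^2}\Big\}$;

*(b) if it is ex-post IC,* $\displaystyle m\ge c\min\Big\{\frac{\sqrt{k\min\{k,K\}}}{h\epsilon},\frac K{(h\epsilon)^2}\Big\}$;

*(c) if it is ex-post IC and $\epsilon\le\frac1{100K^2}$,* $\displaystyle m\ge\frac{cK}{h\epsilon}$.

**Remark.** Parts (b) and (c) give the lower bounds in Table 1. The theorem allows randomized allocations and payments of any size. The lower bound of Yang & Bei makes a similar assumption, $\alpha<1/\sqrt K$.

### 4.1. Construction of Hard Instances

Let $N=K-2$ and $\Omega=\{+,-,\omega_1,\dots,\omega_N\}$. The values and the base prior $\pi_0$ are as follows. All conditional probabilities not shown are zero.

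| Type | Value | Marginal | $\gamma_\theta(+)$ | $\gamma_\theta(-)$ | $\gamma_\theta(\omega_\theta)$ |
|---|---|---|---|---|---|
| $\theta\le N$ | $1+\theta/K$ | $(\frac12-\eta)/N$ | $\frac14$ | $\frac14$ | $\frac12$ |
| $K-1$ | $2-1/K$ | $\frac12-\eta$ | $\frac12$ | $\frac12$ | |
| $K$ | $1/\eta$ | $2\eta$ | $\frac12-4\alpha$ | $\frac12+4\alpha$ | |

Separating the two highest types takes a bet of size about $1/h$ on the signals $\pm$. Ex-post IC then imposes this bet on all other types.

For $t\in[0,h]^{K-1}$, with $t_K=0$, define
$$\pi_t(\theta,\omega)\propto\pi_0(\theta,\omega)\exp\big(t_\theta\mathbf 1[\omega=+]\big).$$
Writing $z=(\theta,+)$, and $\delta$ for a point mass, we have
$$\frac{\partial\pi_t}{\partial t_\theta}=\pi_t(z)(\delta_z-\pi_t),\qquad\frac{\partial\gamma_\theta}{\partial t_\theta}=\gamma_\theta(+)(\delta_+-\gamma_\theta).\tag{8}$$

**Lemma 6.** *Every $\pi_t$ belongs to $\mathcal P$ and has $\mathrm{OPT}\le4$. Moreover:*

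- *$\pi_t(K-1)\ge0.4$ and $\frac12\le\gamma_{K-1}(+)\le\frac12+\frac h4$;*
- *for $\theta\le N$, $\frac{0.4}N\le\pi_t(\theta)\le\frac1N$ and $\gamma_\theta(+)\ge\frac14$.*

*Proof.* The assumptions give $\eta\le1/12$ and $h<1/600$. All marginals of $\pi_0$ are at least $2\eta$. Passing to $\pi_t$ multiplies each probability by a factor in $[e^{-h},e^h]$ and does not increase the probability of type $K$. This gives the claims about the marginals and $\mathrm{OPT}$. By (8), the derivative of $\gamma_\theta(+)$ lies in $[0,\frac14]$, which gives the claims about the conditionals.

It remains to bound the smallest singular value. The solution of $\Gamma_0p=y$ is
$$p(\pm)=y_{K-1}\mp\frac{y_K-y_{K-1}}{8\alpha},\qquad p(\omega_\theta)=2y_\theta-y_{K-1}.$$
Hence $\|\Gamma_0^{-1}\|\le2+\sqrt K+\frac1{4\alpha}\le\frac1{2\alpha}$. By (8), each row of $\Gamma_t$ is within distance $h/2$ of the corresponding row of $\Gamma_0$. So $\|\Gamma_t-\Gamma_0\|\le\sqrt Kh/2\le\alpha$, and $\sigma_K(\Gamma_t)\ge\alpha$. ∎

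### 4.2. Analysis of Hard Instances

Fix a $(k,\epsilon)$-robust mechanism. We follow the utility of one *test type* $\vartheta$, and use a parameter $\kappa$ to treat two cases together.

- For part (a), let $\vartheta=K-1$ and $\kappa=1$.
- For parts (b) and (c), let $\vartheta$ be uniform on $[N]$ and $\kappa=N$.

Draw $t$ uniformly from $[0,h]^{K-1}$, independently of $\vartheta$, and then draw the samples from $\pi_t$. Expectations are over all of this randomness unless stated otherwise. Put $z=(\vartheta,+)$. By Lemma 6,
$$0.1/\kappa\le\pi_t(z)\le1/\kappa .$$
All values are at least $1$. For every $J$ with $|J|\le k$, equation (1) and Lemma 6 therefore give
$$\mathbb E[u_\vartheta+1-x_\vartheta]\le10\epsilon,\qquad\mathbb E[u_{K-1}+1-x_{K-1}]\le10\epsilon,\qquad\mathbb E[\eta u_K]\le4\epsilon.\tag{9}$$
These bounds also hold conditionally on $t$.

**The test type holds a large bet.** For a contract $a$, let $U^a_\theta(\omega)$ be the expected utility of type $\theta$ given $S_J$ and the signal $\omega$. Put
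$$Y^a_\theta=U^a_\theta(+)-u^a_\theta ,$$
the amount by which the signal $+$ is better for her than average. Write $Y$ for $Y^a_\vartheta$, where $a$ is the contract chosen by the test type.

**Lemma 7.** *If $|J|\le k$, there is a random variable $W\ge0$ with $\mathbb EW\le38\epsilon$ and $hY\ge\frac1{16}-W$.*

*Proof.* By Lemma 6,
$$\rho:=\frac{\gamma_{K-1}(+)-\gamma_K(+)}{1-\gamma_{K-1}(+)}\in[8\alpha,9\alpha].$$
Types $K-1$ and $K$ generate only the signals $\pm$. So for every contract $a$,
$$u_K\ge u^a_K=u^a_{K-1}-\rho Y^a_{K-1}+\big(v(K)-v(K-1)\big)x^a_K .$$
We have $\gamma_K\ge0.8\gamma_{K-1}$ coordinatewise, so $x_K^a\ge0.8x^a_{K-1}$. Also $v(K)-v(K-1)\ge\frac5{6\eta}$. Write $u^-=\max\{-u,0\}$. Multiplying the last display by $h/\rho$ and rearranging gives
$$hY^a_{K-1}\ge\tfrac2{27}-W^a,\qquad W^a:=1-x^a_{K-1}+\eta u_K+(u^a_{K-1})^-.\tag{10}$$

In the case of part (a), take $a$ to be the contract chosen by type $K-1$, and put $W=W^a$. Then $u^a_{K-1}\ge0$, and (9) gives $\mathbb EW\le14\epsilon$.

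In the ex-post IC case, take $a=a_{K-1}$. By (9) with the empty leak, type $K-1$ accepts $a$ under every $\pi_t$ when she has seen nothing. Thus $u^a_{K-1}(S_J)$ has nonnegative mean. Its positive part is $u_{K-1}$, so $\mathbb E(u^a_{K-1})^-\le\mathbb Eu_{K-1}$. Since $x^a_{K-1}\ge x_{K-1}$, (9) again gives $\mathbb EW^a\le14\epsilon$.

If the test type participates, ex-post IC gives
$$U^{a_\vartheta}_\vartheta(+)\ge U^a_\vartheta(+)\ge U^a_{K-1}(+)-1 .$$
Hence $Y\ge Y^a_{K-1}-(u^a_{K-1})^--1-u_\vartheta$. By (10) and $h<1/600$, we get $hY\ge\frac1{16}-2W^a-u_\vartheta$. If she declines, then $Y=0$ and $x_\vartheta=0$. In both cases
$$W=2W^a+u_\vartheta+1-x_\vartheta$$
satisfies the required inequality, and $\mathbb EW\le38\epsilon$. ∎

**The unseen samples must offset the bet.** Increasing $t_\vartheta$ makes the bet more favorable to the test type, yet her utility must remain small. The only compensating force is the change in the distribution of the samples.

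Put $\lambda=20\epsilon$, and let $\mathcal A_J$ be the event $u_\vartheta(S_J)<\lambda$. By (9), $\Pr[\mathcal A_J]\ge\frac12$ when $|J|\le k$. Let $a$ be the contract she chooses given $S_J$. For $i\notin J$, define
$$G_{J,i}=u^a_\vartheta(S_J)-u^a_\vartheta(S_J,S_i=z).$$
This is the drop in the value of that contract if she also learns that $S_i=z$. Write $G^+=\max\{G,0\}$, and let
$$k'=\min\big\{k,\lfloor10^{-8}\kappa/(h\epsilon)^2\rfloor\big\}\ge1 .$$

**Lemma 8.** *If $|J|\le k'$, then*
$$\sum_{i\notin J}\mathbb E\big[\mathbf 1_{\mathcal A_J}G^+_{J,i}\big]\ge\frac\kappa{200h}.$$
*In particular, $m>k'$.*

*Proof.* Fix $\vartheta$ and all coordinates of $t$ except $t_\vartheta$, and let $\partial$ denote differentiation in $t_\vartheta$.

For a fixed value of $S_J$, the utility $u_\vartheta$ is a maximum of finitely many smooth functions of $t_\vartheta$. It is therefore Lipschitz, and almost everywhere its derivative equals that of any maximizing contract. The utility of a fixed contract depends on $t_\vartheta$ through $\gamma_\vartheta$ and through the distribution of each unseen sample. So by (8), almost everywhere,
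$$\partial u_\vartheta=\gamma_\vartheta(+)Y-\pi_t(z)\sum_{i\notin J}G_{J,i}.\tag{11}$$

Put $\psi=\min\{u_\vartheta,\lambda\}\in[0,\lambda]$, and let $\mathbb E_t$ denote expectation over $S_J$ alone. Using (8) again, almost everywhere,
$$\partial\,\mathbb E_t\psi=\mathbb E_t\big[\mathbf 1_{\mathcal A_J}\partial u_\vartheta\big]+\mathbb E_t\Big[\psi\sum_{i\in J}\big(\mathbf 1[S_i=z]-\pi_t(z)\big)\Big].$$
The average of the left side over $t_\vartheta\in[0,h]$ is at most $\lambda/h$. By Cauchy-Schwarz, the last term is at most $\lambda\sqrt{|J|/\kappa}\le0.002/h$ in absolute value. Averaging also over the variables we fixed gives
$$\mathbb E\big[\mathbf 1_{\mathcal A_J}\partial u_\vartheta\big]\le(20\epsilon+0.002)/h .$$

On the other hand, Lemma 7 and $\frac14\le\gamma_\vartheta(+)\le1$ give
$$\mathbb E\big[\mathbf 1_{\mathcal A_J}\gamma_\vartheta(+)Y\big]\ge\big(\tfrac1{128}-38\epsilon\big)/h .$$
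Substitute both bounds into (11) and use $\pi_t(z)\le1/\kappa$:
$$\frac1\kappa\sum_{i\notin J}\mathbb E\big[\mathbf 1_{\mathcal A_J}G^+_{J,i}\big]\ge\frac{\frac1{128}-58\epsilon-0.002}h\ge\frac1{200h}.$$
Finally, if $m\le k'$ we could take $J=[m]$, for which the sum is empty. Hence $m>k'$. ∎

**The option to leave gains value.** Each newly revealed sample makes the bidder's utility fluctuate. She keeps the gains and can avoid the losses, so the fluctuations raise her expected utility. The next lemma measures this with a smoothed version of $\max\{u,0\}$.

**Lemma 9.** $\displaystyle m\ge\frac{\min\{\sqrt{k'\kappa},\,k'\}}{160000\,h\epsilon}.$

*Proof.* Define the convex nondecreasing function
$$\Phi(u)=\begin{cases}0&u\le-\lambda,\\(u+\lambda)^2/(4\lambda)&|u|\le\lambda,\\u&u\ge\lambda.\end{cases}$$
For $G\ge0$, put $\phi(G)=\int_0^{\min\{G,\lambda\}}(G-y)\,dy$. The function $\phi$ is convex and increasing, with $\phi(0)=0$ and $\phi(G)\ge\frac12\min\{G^2,\lambda G\}$. Since $\Phi''=\frac1{2\lambda}$ on $(-\lambda,\lambda)$,
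$$\Phi(u-G)-\Phi(u)+\Phi'(u)G\ge\frac{\phi(G)}{2\lambda}\qquad(0\le u\le\lambda,\ G\ge0).\tag{12}$$

Choose an independent uniformly random ordering $i_1,\dots,i_m$ of the indices. Let $J_j=\{i_1,\dots,i_j\}$ and $V_j=u_\vartheta(S_{J_j})$.

Fix $j<k'$. Let $V'$ be the utility, given $S_{J_{j+1}}$, of the contract that was chosen given $S_{J_j}$. Then $V_{j+1}\ge V'$. Conditionally on $t$, $\vartheta$, the ordering and $S_{J_j}$, the mean of $V'$ is $V_j$. Therefore
$$\mathbb E\Phi(V_{j+1})-\mathbb E\Phi(V_j)\ge\mathbb E\big[\Phi(V')-\Phi(V_j)-\Phi'(V_j)(V'-V_j)\big].$$
The expression in brackets is nonnegative, so we may keep only the event $S_{i_{j+1}}=z$. This event has conditional probability at least $0.1/\kappa$, and on it $V'=V_j-G_{J_j,i_{j+1}}$. By (12), the increment is at least
$$\frac1{20\kappa\lambda}\,\mathbb E\,\phi\big(\mathbf 1_{\mathcal A_{J_j}}G^+_{J_j,i_{j+1}}\big).$$
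The index $i_{j+1}$ is uniform outside $J_j$. By Lemma 8, the argument of $\phi$ thus has mean at least $\mu:=\kappa/(200hm)$. By Jensen's inequality, each increment is at least $\phi(\mu)/(20\kappa\lambda)$.

Now $\Phi(V_0)\ge0$. Also $\Phi(u)\le u+\lambda/4$ for $u\ge0$, so (9) gives $\mathbb E\Phi(V_{k'})\le\lambda$. Summing the $k'$ increments yields
$$\min\{(\mu/\lambda)^2,\ \mu/\lambda\}\le40\kappa/k'.$$
Hence $\mu/\lambda\le40\max\{\sqrt{\kappa/k'},\,\kappa/k'\}$. Since $\mu/\lambda=\kappa/(4000h\epsilon m)$, the lemma follows. ∎

*Proof of Theorem 2.* If $k'=k$, Lemma 9 gives $m=\Omega\big(\sqrt{k\min\{k,\kappa\}}/(h\epsilon)\big)$. Otherwise, Lemma 8 gives $m>k'=\Omega(\kappa/(h\epsilon)^2)$. Taking $\kappa=1$ proves (a), and taking $\kappa=N\ge K/3$ proves (b).

For (c), consider a leak $J=\{i\}$. If a type $\theta\le N$ declined after seeing $S_i=(\theta,+)$, the loss (1) would be at least $\frac{0.4}N\cdot\frac{0.1}N>4\epsilon$, contradicting robustness. So $u^{a_\vartheta}_\vartheta(S_i=z)\ge0$ for every $t$ and $i$.

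It follows that $G_{\varnothing,i}\le\lambda$ on $\mathcal A_\varnothing$, whether the chosen contract is $a_\vartheta$ or the null contract. Lemma 8 with $J=\varnothing$ now gives $m\lambda\ge N/(200h)$, that is, $m\ge N/(4000h\epsilon)$. ∎

## 5. Generalization to the Multi-Bidder Case

Suppose $n$ bidders share the type set $[K]$ and the values $v$. The signal for bidder $i$ is the profile $\theta_{-i}$ of the other types, and we assume that the joint law of $(\theta_i,\theta_{-i})$ lies in $\mathcal P$ for each $i$. The surplus is $\mathrm{OPT}=\mathbb E\max_iv(\theta_i)$. Bidder $i$ has seen her own set $J_i$ of at most $k$ samples.

The seller runs a second-price auction and charges bidder $i$ an extra amount $\hat p_i(\theta_{-i})$. This amount is computed by Steps 1 and 2 of Algorithm 1, with accuracy $\epsilon/n$ and gain
$$g_i(\theta_i,\theta_{-i})=\max\Big\{0,\ v(\theta_i)-\max_{j\ne i}v(\theta_j)\Big\}.$$
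A bidder who stayed away would change the others' signals. We therefore state the guarantee in the high-probability form used by Yang & Bei, with utilities evaluated under full participation.

**Theorem 3.** *Let $0<\epsilon,\delta\le1/2$ and $\Lambda=\ln\frac n{h\epsilon\delta}$. The auction above is ex-post IC and efficient. There is an absolute constant $C$ such that if*
$$m\ge C\Lambda^{3/2}\,\frac{n\sqrt{K(k+K)}}{h\epsilon},$$
*then with probability at least $1-\delta$ both of the following hold:*

1. *every type of every bidder has nonnegative expected utility given the samples she has seen;*
2. *these utilities, averaged over types and summed over bidders, total at most $\epsilon\,\mathrm{OPT}$.*

*Proof.* The extra payment of a bidder does not depend on her own bid, so the auction inherits ex-post IC and efficiency from the second-price auction.

Scale the values as in Section 3. Apply Lemma 5 to each bidder with accuracy $\epsilon/n$ and $s=\ln(8nK/\delta)\le3\Lambda$. By Markov's inequality and a union bound, $|\mathrm{err}_\theta|\le w_\theta$ holds for all bidders and types, except with probability $nK4^{-s}\le\delta$. On this event, (6) shows that all utilities are nonnegative and that their total is at most
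$$n\cdot2\cdot\frac{\epsilon\eta}{4n}\le\epsilon\,\mathrm{OPT}.\qquad∎$$

When every $J_i=[m]$, the conclusion says that the learned auction is interim individually rational and earns at least $(1-\epsilon)\mathrm{OPT}$ with probability $1-\delta$. This is the criterion of Yang & Bei. Setting $k=m$ shows that $\tilde O(n^2K\eta^{-2}\alpha^{-2}\epsilon^{-2})$ samples suffice for it, compared with their $\tilde O(n^2K^3\eta^{-3}\alpha^{-2}\epsilon^{-2})$. For one bidder and an external signal, the same proof gives $\tilde O(M)$.

## 6. Conclusion

The amount of data needed to extract the surplus depends on how much of that data the bidder knows. A fully hidden sample gives a loss that decays exponentially in its size, but this rate does not survive the leak of one unidentified record. Beyond that point the seller can still dilute the leak: for $K\le k\le M$, about $\sqrt{kM}$ samples are necessary and sufficient.

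Some gaps remain besides the logarithmic factors. Our lower bounds concern expected revenue with voluntary participation, and we do not claim them for the high-probability criterion of Section 5. We have not determined the exact complexity at $k=0$, or for $1\le k<K$ when $\epsilon$ is large compared with $K^{-2}$. For mechanisms that are not ex-post IC, our bounds determine the dependence on $k$, $\eta$, $\alpha$ and $\epsilon$, but leave a factor of at most $K$.
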